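# ON THE $L_p$-CONVERGENCE OF A GIRSANOV PARTICLE FILTER WITHOUT DISCRETIZATION BIAS FOR $C^1$ OR BOUNDED DRIFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Särkkä and Moulines proved that the Girsanov particle filter converges in $L_p$ at the rate $N^{-1/2}$, given a bounded likelihood, uniformly bounded $p$th moments of the weights, and a standard resampling condition. Their filter is idealized, because it integrates stochastic differential equations (SDEs) exactly. We prove the same bound, with no bias term, for a filter that takes finitely many time steps. The noise is additive and non-degenerate, the dimension is arbitrary, and the drifts need not be gradients. Two cases are covered: non-explosive $C^1$ models with known local bounds and any growth, and Borel drifts with a known global bound and a constant noise matrix. In the first case, the discretized weights inherit every moment bound of the continuous-time weights, up to a factor arbitrarily close to one. Euler weights do not. Under additional growth and moment conditions, an $L_p$ error $\varepsilon$ has expected cost $O(\varepsilon^{-2})$.

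***Index Terms*—** Girsanov theorem, particle filter, convergence, discretization, exact simulation

## 1. INTRODUCTION

This article concerns filtering in the model

$$dX(t)=f(X(t),t)\,dt+L(t)\,dB(t),\qquad y_k\sim\rho_k(y_k\mid X(t_k)),\tag{1}$$

where $X(t)\in\mathbb R^n$, $X(t_0)\sim\eta_0$, the matrix $L(t)$ is invertible, and the data $y_1,\dots,y_M$ are fixed. The Girsanov particle filter [2] moves each particle from $t_{k-1}$ to $t_k$ along an importance process

$$dS(t)=g(S(t),t)\,dt+L(t)\,dB(t).\tag{2}$$

The particle gets the weight $\rho_k(y_k\mid S(t_k))\,Z(t_k)$, where, with $h=f-g$ evaluated along $S$,

$$Z(t)=\exp\Big(\int_{t_{k-1}}^t (L^{-1}h)^T dB-\frac12\int_{t_{k-1}}^t|L^{-1}h|^2\,ds\Big).\tag{3}$$

Building on [3], Särkkä and Moulines [1, Theorem 2] obtained the $L_p$ rate $N^{-1/2}$ from a moment condition on these weights. They assumed that (2) and (3) are computed exactly and left the effect of numerical integration open. A standard integrator causes two problems. It introduces a bias that does not vanish as $N\to\infty$. It can also destroy the moment condition, however small the step (Section 6).

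We give a discretization with random steps that has neither problem. For non-explosive $C^1$ models with known local bounds, it samples $S(t_k)$ exactly and returns a positive, exactly unbiased likelihood ratio. The moments of this ratio are dominated by those of (3), up to a factor close to one, even after weighting by an arbitrary non-negative function of the end point. The bound of [1] therefore holds for an implementable filter, with the moment condition imposed only on the continuous-time weights. A second discretization treats bounded Borel drifts with constant $L$.

There are several earlier approaches to the discretization error.

- Multilevel filters [4] reach accuracy $\varepsilon$ at cost $O(\varepsilon^{-2}\log^2\varepsilon)$ for constant $L$ and globally Lipschitz drifts. Randomizing the level removes their bias [5].
- The exact algorithm [6], its localized version [7], and the random-weight filter [8] need a gradient drift, which is automatic only in one dimension. The filter of [8] is the closest predecessor of ours.
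- The exact sampler of [9] allows non-gradient drifts, but its expected running time is infinite.
- Parametrix estimators [10, 11] and continuous-time importance sampling [12] also allow non-gradient drifts, but their weights can be negative. In [13], negative weights are handled by repeated estimation for the whole population.

Our two discretizations are parametrix expansions in the sense of [10–12]. The difference is that we choose the parametrix to be a subsolution of a Kolmogorov equation, which makes every term positive. We also borrow localization from [7], the link between potential inequalities and stopping times from [14], and a sign flip from [15]. We know of no earlier result giving exactness, positivity and moment domination together for non-gradient drifts.

## 2. THE PARTICLE FILTER

We describe one measurement interval and shift it to $[0,T]$. The letter $a$ stands for either of the drifts $f$ and $g$. One of the following conditions is assumed.

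**(S)** The functions $f$, $g$ and $L$ are $C^1$, and neither (1) nor (2) explodes from any initial condition. We are given a continuous function $H\ge1$ such that $H(x)$ bounds $a$ and its first derivatives on $\{|x'-x|\le1\}\times[0,T]$.

**(B)** The drifts are Borel and $L$ is constant. We are given $\theta>0$ with $\theta|L^{-1}a|\le\sqrt n/2$ everywhere.

Every pair of $C^1$ drifts admits such an $H$, and the only requirement is that it be known. We assign unit cost to real arithmetic, elementary functions, the scalar inverse $\ell^{-1}$ below, uniform and Gaussian draws, and evaluations of $f,g,L,H,\rho_k$. Under (S) we also evaluate $\operatorname{div}f$ and $\operatorname{div}g$.

**Algorithm 1** (Discretized Girsanov filter)**.** *Draw $x_0^{(1)},\dots,x_0^{(N)}$ independently from $\eta_0$. For $k=1,\dots,M$:*

1. *From each $x_{k-1}^{(i)}$, independently run Algorithm 2 under (S), or Algorithm 3 under (B). Call the output $(\tilde x_k^{(i)},z_k^{(i)})$.*
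2. *Set $w_k^{(i)}=z_k^{(i)}\rho_k(y_k\mid\tilde x_k^{(i)})$ and normalize. If all the weights vanish, use equal normalized weights.*
3. *Resample $x_k^{(1)},\dots,x_k^{(N)}$ from among the weighted points.*

Under (S), fix a tolerance $\delta\in(0,1]$. A step from $(t,x)$ uses the radius $r=\delta/H(x)$ and the local coordinates $(\tau,\xi)$ given by

$$t'=t+r^2\tau,\qquad x'=x+rL(t)\xi.\tag{4}$$

Here $0<\tau\le\tau_*=\min\{1,(T-t)/r^2\}$ and $\xi\in\mathcal O=(-\pi/2,\pi/2)^n$. In these coordinates the drift and the noise covariance are

$$b^a(\tau,\xi)=rL(t)^{-1}a(x',t'),\qquad A(\tau)=L(t)^{-1}L(t')L(t')^TL(t)^{-T}.$$

Put $u_i=\tan\xi_i$ and $G=u/\sqrt\tau$, and define

$$\Gamma(\tau,\xi)=e^{-13n\tau}\prod_{i=1}^n\frac{1+u_i^2}{\sqrt{2\pi\tau}}\,e^{-G_i^2/2},\qquad \lambda=\sum_{i=1}^n\mu(\tau,G_i^2),\tag{5}$$

$$\mu(\tau,q)=(1-\tau)\big[(q-2)^2+10\big]+\tau\big[\tfrac12(q+2)(q-3)(q-4)+2\big].$$

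Let $\beta^a=b^a(0,0)$, $v=\nabla_\xi\log\Gamma$ and $v^a=v+\beta^a$. Set $\Gamma^a=\Gamma\exp(\xi^T\beta^a-\tau|\beta^a|^2/2)$ and

$$\lambda^a=\lambda+\tfrac12\operatorname{tr}\big[(A-I)(\nabla v+v^a(v^a)^T)\big]-\operatorname{div}b^a-(b^a-\beta^a)^Tv^a.\tag{6}$$

The law of a step is

$$K^a(d\tau,d\xi)=\Gamma^a(\tau,\xi)\big[\lambda^a(\tau,\xi)\,1_{\{\tau<\tau_*\}}\,d\tau+\mathrm{Dirac}_{\tau_*}(d\tau)\big]\,d\xi.\tag{7}$$

Lemma 5 shows that for small $\delta$ this is a probability measure, and explains how to sample it.

**Algorithm 2** ($C^1$ drifts)**.** *Start from the given $x$, with $t=0$ and $\hat Z=1$. While $t<T$:*

1. *Draw $(\tau,\xi)$ from $K^g$.*
2. *Multiply $\hat Z$ by $dK^f/dK^g$. This equals $\Gamma^f/\Gamma^g$ if $\tau=\tau_*$, and $\Gamma^f\lambda^f/(\Gamma^g\lambda^g)$ otherwise.*
3. *Replace $(t,x)$ by $(t',x')$ from (4).*

*Return $(\hat S,\hat Z)$, where $\hat S$ is the final $x$.*

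The ratio $\Gamma^f/\Gamma^g$ is the usual Euler factor for (3) over the step taken, and $\lambda^f/\lambda^g$ is a correction to it.

Under (B), let $\ell(\omega)=-2\theta^2[\omega+\log(1-\omega)]$, which increases from $0$ to $\infty$ on $[0,1)$. With $\varphi$ the standard Gaussian density on $\mathbb R^n$, put

$$m_a(G\mid x,t)=\frac{n+|G|^2+2\theta\,G^TL^{-1}a(x,t)}{2n}\,\varphi(G).\tag{8}$$

**Algorithm 3** (Bounded Borel drifts)**.** *Given $x$:*

1. *Draw independent $\omega_1,\omega_2,\dots$ with density $2n(1-\omega)^{2n-1}$ on $(0,1)$. Set $s_0=T$ and $s_j=s_{j-1}-\ell(\omega_j)$, stopping when $s_j\le0$. Let $J$ be the last index with $s_J>0$.*
2. *Set $\hat Z=1$ and $\hat S=x+\theta\,\ell^{-1}(s_J)LG$, where $G\sim\varphi$.*
3. *For $j=J,\dots,1$, draw $G\sim m_g(\cdot\mid\hat S,s_j)$, multiply $\hat Z$ by $(m_f/m_g)(G\mid\hat S,s_j)$, and then add $\theta\omega_jLG$ to $\hat S$.*

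*Return $(\hat S,\hat Z)$.*

## 3. MEASURE-THEORETICAL INTERPRETATION

Let $Q_k$ and $\Pi_k$ be the transition kernels of (1) and (2) from $t_{k-1}$ to $t_k$. Regard $\rho_k$ as a function of the state. The exact filtering measures satisfy

$$\alpha_k(\phi)=\eta_{k-1}(Q_k(\rho_k\phi)),\qquad\eta_k(\phi)=\alpha_k(\phi)/\alpha_k(1).$$

Algorithm 1 approximates $\alpha_k$ by

$$\tilde\alpha_k^N(\phi)=\frac1N\sum_{i=1}^Nw_k^{(i)}\phi(\tilde x_k^{(i)}).$$

We write $\tilde\eta_k^N$ for the normalized weighted measure and $\eta_k^N$ for the empirical measure after resampling.

A conventional integrator replaces $Q_k$ by an approximate kernel. In Algorithm 2, by contrast, $K^a$ turns out to be the exact law of the time and position of the SDE with drift $a$, stopped at the rate $\lambda^a$. The rate is tuned to the drift so that this law is explicit. Thus $\hat Z$ is the likelihood ratio of two Markov chains whose end points have the laws $Q_k$ and $\Pi_k$.

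## 4. $L_p$ CONVERGENCE THEORY

Our main result is as follows.

**Theorem 4.** *Let $p\ge2$, and assume for $k=1,\dots,M$ that:*

1. *$\rho_k\le D_k<\infty$ and $\alpha_k(1)>0$.*
2. *Condition (S) or (B) holds on $[t_{k-1},t_k]$.*
3. *If Algorithm 2 is used on this interval, the continuous-time weights satisfy*
$$\sup_x\mathrm E_x\big[(\rho_k(y_k\mid S(t_k))\,Z(t_k))^p\big]\le E_k<\infty.\tag{9}$$
4. *For every weighted input sample, the resampling scheme satisfies $\mathrm E|\eta_k^N(\phi)-\tilde\eta_k^N(\phi)|^p\le\hat c_k\|\phi\|_\infty^pN^{-p/2}$.*

*There is a $\delta_0>0$, depending only on $n$ and $L$, such that the following holds for every fixed $\delta\le\delta_0$. Algorithm 1 almost surely uses finitely many operations to move and weight the particles, and for all bounded Borel $\phi$ and all $k\le M$,*

$$\mathrm E\big[|\eta_k^N(\phi)-\eta_k(\phi)|^p\big]\le\frac{c_k\|\phi\|_\infty^p}{N^{p/2}}.\tag{10}$$

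*The constants $c_k$ depend on neither $N$ nor $\delta$.*

Condition (9) is Assumption 3 of [1] in its path form, equation (30) there, which is the form used in the proof in [1]. Condition (S) or (B) replaces the Feller assumption.

The proof rests on four lemmas. In the first three we assume (S). The constants $C$ depend only on $n$ and $L$, and $C_p$ may also depend on $p$. The local generator is $\mathcal A_a=\frac12\operatorname{tr}(A\nabla^2)+(b^a)^T\nabla$, and $\mathcal A_a^*$ is its formal adjoint.

**Lemma 5.** *There is a $\delta_0>0$ such that for $\delta\le\delta_0$ we have, on $(0,\tau_*]\times\mathcal O$,*

$$(\mathcal A_a^*-\partial_\tau)\Gamma^a=\lambda^a\Gamma^a,\qquad \tfrac12\lambda\le\lambda^a\le\tfrac32\lambda,\qquad|\lambda^f-\lambda^g|\le C\delta r\sqrt\lambda.\tag{11}$$

*Moreover, $K^a$ is a probability measure that can be sampled at expected cost at most $C$.*

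*Proof.* Since $\partial_{\xi_i}=(1+u_i^2)\partial_{u_i}$, we have

$$v_i=2u_i-\frac{u_i(1+u_i^2)}\tau,\qquad\partial_{\xi_i}v_i=(1+u_i^2)\Big(2-\frac{1+3u_i^2}\tau\Big).\tag{12}$$

Write $q=G_i^2$. The $i$th coordinate contributes to $(\frac12\Delta\Gamma-\partial_\tau\Gamma)/\Gamma$ the amount

$$\tfrac12v_i^2+\tfrac12\partial_{\xi_i}v_i+13+\frac{1-q}{2\tau}=q^2-4q+14+\frac\tau2\,q(q-1)(q-6)=\mu(\tau,q).$$

Hence $(\frac12\Delta-\partial_\tau)\Gamma=\lambda\Gamma$. Next,

$$\frac{(\mathcal A_a^*-\partial_\tau)\Gamma^a}{\Gamma^a}=\tfrac12\operatorname{tr}(A\nabla v^a)+\tfrac12(v^a)^TAv^a-\operatorname{div}b^a-(b^a)^Tv^a-\partial_\tau\log\Gamma^a.\tag{13}$$

If $A$ and $b^a$ are replaced by $I$ and $\beta^a$, the right side reduces to $\lambda$. The remaining terms are those in (6), which proves the identity in (11).

Both brackets in the definition of $\mu$ are at least $1$ for $q\ge0$. They are therefore comparable to $1+q^2$ and $1+q^2+q^3$, respectively. It follows that $\lambda\ge1$ and

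$$C^{-1}\lambda\le1+|G|^4(1+|u|^2)\le C\lambda.\tag{14}$$

By (12), $\tau|v|\le3|u|(1+|u|^2)$ and $\tau\|\nabla v\|\le3(1+|u|^2)^2$. Also $|u|\le|G|$ and $|\xi|\le C|u|(1+|u|^2)^{-1/2}$. With (14), these give

$$(|\xi|+\sqrt\tau)(1+|v|)\le C\sqrt\lambda,\qquad\tau\|\nabla v\|\le C\lambda.\tag{15}$$

For small $\delta$, the cube $x+rL(t)\overline{\mathcal O}$ lies in the unit ball around $x$, and $|\beta^a|\le1$. Since $r^2H(x)=\delta r$ and $r\le\delta$,

$$\|A-I\|\le C\delta r\tau,\qquad|\operatorname{div}b^a|\le C\delta r,\qquad|b^a-\beta^a|\le C\delta r(|\xi|+\tau).$$

Inserting these bounds and (15) in (6) gives $|\lambda^a-\lambda|\le C\delta r\lambda$. This is at most $\lambda/2$ for small $\delta$. In $\lambda^f-\lambda^g$, the terms containing $\nabla v$ and $vv^T$ cancel. What remains is at most $C\delta r[1+(|\xi|+\tau)(1+|v|)]\le C\delta r\sqrt\lambda$ in absolute value. This proves (11).

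Extended by zero, $\Gamma^a$ is smooth on $(0,\tau_*]\times\mathbb R^n$ and compactly supported in $\xi$. So $\frac d{d\tau}\int\Gamma^ad\xi=-\int\lambda^a\Gamma^ad\xi$. The change of variables

$$\Gamma(\tau,\xi)\,d\xi=e^{-13n\tau}\varphi(G)\,dG,\qquad\xi_i=\arctan(\sqrt\tau\,G_i),\tag{16}$$

shows that $\Gamma^a(\tau,\cdot)$ tends weakly to the unit mass at $0$ as $\tau\downarrow0$. Thus $K^a$ has mass one.

To sample $K^a$, propose $\tau=\min(\tau_*,\tau')$ with $\tau'$ uniform on $(0,2)$, and independently $G\sim\mathcal N(0,2I)$. By (11), (14) and (16), the density of $K^a$ with respect to this proposal is at most $C(1+|G|^6)e^{-|G|^2/4}$. This is bounded by a computable constant, so rejection sampling applies. □

The next lemma compares one step with the continuous-time process. Let $\zeta(\tau)$ be the solution of (2) from $(t,x)$, written in the coordinates (4). Let $Z_\tau$ be the ratio (3) accumulated over $[t,t+r^2\tau]$.

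**Lemma 6.** *Let $\delta\le\delta_0$, and let $p=0$ or $p\ge1$. There is a stopping time $\sigma\le\tau_*$, in the filtration enlarged by an independent exponential variable, such that $\zeta$ stays in $\overline{\mathcal O}$ up to $\sigma$ and*

$$\int\Big(\frac{dK^f}{dK^g}\Big)^pF\,dK^g\le\mathrm E\big[e^{\kappa r^2\sigma}Z_\sigma^p\,F(\sigma,\zeta(\sigma))\big]\tag{17}$$

*for all Borel $F$ with values in $[0,\infty]$. Here $\kappa=C_p\delta^2$, and $C_0=0$.*

*Proof.* Put

$$\Gamma_p=(\Gamma^f)^p(\Gamma^g)^{1-p},\qquad\lambda_p=(\lambda^f)^p(\lambda^g)^{1-p}.$$

The measure on the left of (17) is (7) with $\Gamma_p,\lambda_p$ in place of $\Gamma^a,\lambda^a$. The function $\Gamma_p$ is $\Gamma$ times the exponential of a linear function of $(\tau,\xi)$. So it too extends smoothly by zero and tends to the unit mass at $0$.

Let $e=b^f-b^g$ and $U=\frac12p(p-1)e^TA^{-1}e$. Let $\mathcal A_p$ be the generator with covariance $A$ and drift $pb^f+(1-p)b^g$. The right side of (13) is linear in $(\log\Gamma^a,b^a)$, apart from the quadratic form $R(v,b)=\frac12v^TAv-b^Tv$. Every quadratic form obeys

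$$R(p\chi+(1-p)\chi')=pR(\chi)+(1-p)R(\chi')+p(p-1)R(\chi-\chi').$$

Completing the square, we obtain

$$\frac{(\mathcal A_p^*+U-\partial_\tau)\Gamma_p}{\Gamma_p}=p\lambda^f+(1-p)\lambda^g+\frac{p(p-1)}2\big|A^{1/2}(\beta^f-\beta^g)-A^{-1/2}e\big|^2.$$

By (11), $\lambda^f/\lambda^g\in[1/3,3]$. Taylor's formula and the last bound in (11) then give

$$\lambda_p-p\lambda^f-(1-p)\lambda^g\le C_p\frac{(\lambda^f-\lambda^g)^2}{\lambda^g}\le\kappa r^2.$$

The left side is zero when $p=0$. Combining the last two displays,

$$(\mathcal A_p^*+U+\kappa r^2-\partial_\tau)\Gamma_p\ge\lambda_p\Gamma_p\qquad\text{on }(0,\tau_*]\times\mathcal O.\tag{18}$$

Extend $\lambda_p$ by $+\infty$ for $\tau>0$, $\xi\notin\mathcal O$, and by $0$ for $\tau=0$. By (11) and (14), $\lambda_p$ tends to infinity at $\partial\mathcal O$, so the extension is lower semicontinuous. It is therefore an increasing limit of bounded Lipschitz functions $V\ge0$.

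For the moment, multiply $b^f$ and $b^g$ by a smooth compactly supported cutoff that equals one near $\overline{\mathcal O}$. Fix one such $V$, a time $\tau_1\in(0,\tau_*]$, and $0\le\psi\in C_c^\infty$. Consider

$$\partial_\tau Y+(\mathcal A_p+U+\kappa r^2-V)Y=0,\qquad Y(\tau_1,\cdot)=\psi.$$

This equation is uniformly parabolic with bounded Lipschitz coefficients. It therefore has a bounded $C^{1,2}$ solution with bounded derivatives on $[0,\tau_1]\times\mathbb R^n$ [16, Chapter 9]. Itô's formula gives $Y\ge0$ and

$$Y(0,0)=\mathrm E\Big[e^{\kappa r^2\tau_1}Z_{\tau_1}^p\,\psi(\zeta(\tau_1))\,e^{-\int_0^{\tau_1}V(\tau,\zeta(\tau))d\tau}\Big].$$

By (18) and integration by parts, $\int\Gamma_pY\,d\xi$ is non-increasing in $\tau$. Its limit at $\tau=0$ is $Y(0,0)$. Letting $V$ increase to $\lambda_p$, we get by dominated convergence

$$\int\Gamma_p(\tau_1,\xi)\psi(\xi)\,d\xi\le\mathrm E\big[e^{\kappa r^2\tau_1}Z_{\tau_1}^p\,\psi(\zeta(\tau_1))\,e^{-\mathcal I(\tau_1)}\big],\tag{19}$$

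where $\mathcal I(\tau)=\int_0^\tau\lambda_p(s,\zeta(s))\,ds$. Since $\mathcal I=\infty$ once $\zeta$ has left $\overline{\mathcal O}$, the cutoff has no effect on (19). As an inequality between finite measures, (19) extends to all Borel $\psi\ge0$.

Let $\mathcal E$ be an independent standard exponential variable, and set $\sigma=\tau_*\wedge\inf\{\tau:\mathcal I(\tau)>\mathcal E\}$. Then $\zeta$ stays in $\overline{\mathcal O}$ up to $\sigma$. Given the Brownian path, the law of $\sigma$ dominates

$$\lambda_p(\tau,\zeta(\tau))\,e^{-\mathcal I(\tau)}1_{\{\tau<\tau_*,\ \zeta(\tau)\in\mathcal O\}}\,d\tau+e^{-\mathcal I(\tau_*)}\mathrm{Dirac}_{\tau_*}(d\tau).$$

Apply (19) with $\psi=(\lambda_pF1_{\mathcal O})(\tau_1,\cdot)$ and integrate over $\tau_1<\tau_*$. Adding (19) with $\tau_1=\tau_*$ and $\psi=F(\tau_*,\cdot)$ yields (17). □

**Lemma 7.** *For $\delta\le\delta_0$, Algorithm 2 stops almost surely. For every starting point $x$, every Borel $\psi\ge0$ and every $p\ge1$,*

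$$\mathrm E_x[\psi(\hat S)]=\Pi_k(\psi)(x),\qquad\mathrm E_x[\hat Z\psi(\hat S)]=Q_k(\psi)(x),\tag{20}$$

$$\mathrm E_x[\hat Z^p\psi(\hat S)]\le e^{C_p\delta^2T}\,\mathrm E_x[Z(T)^p\psi(S(T))].\tag{21}$$

*With $\bar H(x)=\sup_{|x'-x|\le1}H(x')$, the number $J$ of steps satisfies*

$$\mathrm E_x[J]\le C\Big(1+\delta^{-2}\,\mathrm E_x\int_0^T\bar H(S(t))^2\,dt\Big).\tag{22}$$

*Proof.* For $p=0$, both sides of (17) integrate $F$ against probability measures, so equality holds. Thus $K^g$ is the law of $(\sigma,\zeta(\sigma))$. Exchanging $f$ and $g$ gives the same statement for $K^f$ and (1). By the strong Markov property, the chain with steps $K^a$ can be realized by observing the SDE with drift $a$ at increasing stopping times.

Call a step *full* if $\tau=\tau_*$. By (16) and $|\beta^a|\le1$, each step is full with conditional probability at least some $c>0$ depending only on $n$. A chain that never stops would therefore make infinitely many full steps, almost surely. But a full step either reaches $T$ or advances time by $r^2$, and $r$ is bounded below along a non-exploding path. So both chains stop, and their end points have the laws $\Pi_k(x,\cdot)$ and $Q_k(x,\cdot)$.

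On each event $\{J=j\}$, the variable $\hat Z$ is the likelihood ratio of the $f$-chain to the $g$-chain. Summing over $j$ gives (20).

For (21), define

$$\Phi(t,x)=e^{\kappa(T-t)}\,\mathrm E_{t,x}[Z(T)^p\psi(S(T))]\in[0,\infty],$$

with $Z$ started from one at time $t$. Use $\Phi$, in the coordinates (4), as $F$ in (17). By the strong Markov property, the right side equals $\Phi(t,x)$. Hence the expectation of $\hat Z^p\Phi(t,x)$ does not increase from one step of Algorithm 2 to the next, if we freeze the state on reaching $T$. Since $\Phi(T,\cdot)=\psi$, Fatou's lemma gives (21).

Finally, $c\,\mathrm E_x[J]$ is at most the expected number of full steps. A full step from a point $x'$, other than the last step, has duration $\delta^2/H(x')^2$. During it, $|S(t)-x'|\le1$ and so $\bar H(S(t))\ge H(x')$. Each such step contributes at least one to $\delta^{-2}\int_0^T\bar H(S(t))^2dt$, which proves (22). □

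**Lemma 8.** *Under (B), Algorithm 3 satisfies (20). Its expected cost is bounded uniformly in $x$, and so is $\mathrm E_x[\hat Z^p]$ for every $p\ge1$.*

*Proof.* A linear change of variables reduces the proof to $L=I$. We have

$$|2\theta G^Ta|\le\sqrt n\,|G|\le\tfrac12(n+|G|^2).$$

Hence $m_a$ is a probability density and $1/3\le m_f/m_g\le3$.

To sample $m_a$, first draw $G$ from $(n+|G|^2)\varphi(G)/(2n)$. Its direction is uniform, and $|G|^2$ is an equal mixture of $\chi^2_n$ and $\chi^2_{n+2}$. Keep $G$ with probability $\frac12+\theta G^Ta/(n+|G|^2)$, and otherwise replace it by $-G$.

For every $\nu>0$, Markov's inequality gives

$$\mathrm P(J\ge j)\le e^{\nu T}\big(\mathrm E\,e^{-\nu\ell(\omega_1)}\big)^j.$$

The expectation on the right tends to zero as $\nu\to\infty$, so $J$ has all exponential moments. Its law does not depend on $x$, and $\hat Z\le3^J$. This proves the cost and moment bounds.

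For exactness, let $\phi$ be bounded and continuous. Write $\omega=\ell^{-1}(\tau)$ and define

$$F(\tau,x')=(1-\omega)^{2n}\int\phi(x'+\theta\omega G)\,\varphi(G)\,dG.$$

Since $\ell'(\omega)=2\theta^2\omega/(1-\omega)$, the variance $\theta^2\omega^2$ has $\tau$-derivative $1-\omega$. Differentiating the Gaussian kernel gives

$$\begin{aligned}\big(\tfrac12\Delta+a^T\nabla-\partial_\tau\big)F&=(1-\omega)^{2n}\int\phi(x'+\theta\omega G)\Big[\frac{|G|^2-n}{2\theta^2\omega}+\frac{G^Ta}{\theta\omega}+\frac n{\theta^2\omega}\Big]\varphi(G)\,dG\\&=\frac{2n(1-\omega)^{2n-1}}{\ell'(\omega)}\int\phi(x'+\theta\omega G)\,m_a(G)\,dG.\end{aligned}$$

Let $X^a$ solve the SDE with drift $a$ from $x$, and let $P_t$ be the law of $X^a(t)$. Apply Itô's formula to $F(t-s,X^a(s))$ on $0\le s\le t-\epsilon$, and let $\epsilon\downarrow0$. The result is

$$P_t(\phi)=F(t,x)+\int_0^{\ell^{-1}(t)}2n(1-\omega)^{2n-1}\iint\phi(x'+\theta\omega G)\,m_a(G\mid x',t-\ell(\omega))\,dG\,P_{t-\ell(\omega)}(dx')\,d\omega.$$

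This identity between measures extends to bounded Borel $\phi$. Start at $t=T$ and apply it $j$ times in succession. We obtain the expectation of $\phi(\hat S)1_{\{J<j\}}$ for Algorithm 3 run with $m_a$, plus a remainder of size at most $\|\phi\|_\infty\mathrm P(J\ge j)$. That output therefore has the law $P_T$. Given the grid, $\hat Z$ is the likelihood ratio of the runs with $m_f$ and $m_g$, and (20) follows. □

*Proof of Theorem 4.* Lemmas 5, 7 and 8 show that the moves take finitely many operations. Let $\mathcal G_{k-1}$ be generated by the filter up to step $k-1$. Given $\mathcal G_{k-1}$, the pairs $(\tilde x_k^{(i)},w_k^{(i)})$ are independent, and

$$\mathrm E[w_k^{(i)}\phi(\tilde x_k^{(i)})\mid\mathcal G_{k-1}]=Q_k(\rho_k\phi)(x_{k-1}^{(i)}),\qquad\mathrm E[(w_k^{(i)})^p\mid\mathcal G_{k-1}]\le\hat E_k.\tag{23}$$

The identity is (20). Under (S), the bound follows from (9) and (21) with $\psi=\rho_k^p$, and $\hat E_k=e^{C_p\delta^2(t_k-t_{k-1})}E_k$. Under (B), it follows from Lemma 8 and $\rho_k\le D_k$.

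The rest is the induction of [1]. The Marcinkiewicz–Zygmund inequality gives (10) for $k=0$. Suppose that (10) holds at $k-1$. The conditional form of the same inequality, together with (23) and $\|Q_k(\rho_k\phi)\|_\infty\le D_k\|\phi\|_\infty$, gives

$$\|\tilde\alpha_k^N(\phi)-\alpha_k(\phi)\|_p\le\big(C_p\hat E_k^{1/p}+D_kc_{k-1}^{1/p}\big)\|\phi\|_\infty N^{-1/2}.$$

Even when all the weights vanish, we have

$$\alpha_k(1)\big[\tilde\eta_k^N(\phi)-\eta_k(\phi)\big]=\tilde\eta_k^N(\phi)\big[\alpha_k(1)-\tilde\alpha_k^N(1)\big]+\tilde\alpha_k^N(\phi)-\alpha_k(\phi).$$

Minkowski's inequality and Assumption 4 now yield (10) with

$$c_k^{1/p}=\hat c_k^{1/p}+\frac2{\alpha_k(1)}\big(C_p\hat E_k^{1/p}+D_kc_{k-1}^{1/p}\big).$$

Replacing $\delta$ by $\delta_0$ in $\hat E_k$ makes the constants independent of $\delta$. □

## 5. ENSURING A LINEAR COST

Because $\delta$ need not decrease with $N$, the expected cost is linear in $N$ under mild growth conditions.

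**Corollary 9.** *In the setting of Theorem 4, fix $\delta\le\delta_0$ and suppose that $\eta_0$ has all moments. On the intervals where Algorithm 2 is used, suppose that $H$ grows at most polynomially and that $x^Tg(x,t)\le C'(1+|x|^2)$ for some $C'$. Then the expected cost of moving and weighting the particles is $O(N)$. With a linear-cost resampling scheme, an $L_p$ error of at most $\varepsilon\|\phi\|_\infty$ has expected cost $O(\varepsilon^{-2})$.*

*Proof.* In this proof, constants may depend on everything except $N$ and $x$. Itô's formula and Gronwall's inequality give

$$\sup_{t\le T}\mathrm E_x(1+|S(t)|)^j\le C_j(1+|x|)^j\qquad\text{for all }j\ge1.\tag{24}$$

By (22), (24) and Lemmas 5 and 8, a move from $x$ has expected cost at most $CW(x)$, where $W(x)=(1+|x|)^m$ for some $m\ge1$. It suffices to bound $\mathrm E[\eta_k^N(W)]$ uniformly in $N$.

By (20), the bound $\hat E_k$ and the Cauchy–Schwarz inequality, $Q_k(\rho_kW)\le\hat E_k^{1/p}\,\Pi_k(W^2)^{1/2}\le CW$. Hence $\eta_k(W)<\infty$ by induction.

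The resampled points are among the proposed points, whose conditional laws are given by $\Pi_k$. Bounding a maximum by a sum at each step and using (24), we get $\mathrm E\max_iW(x_k^{(i)})^j\le C_jN^{k+1}$. Now

$$W\le\min(W,\sqrt N)+N^{-(k+1)}W^{2k+3}.$$

Applying (10) to the first term gives $\mathrm E[\eta_k^N(W)]\le\eta_k(W)+c_k^{1/p}+C$. □

## 6. EXAMPLE: A ROTATING CUBIC MODEL

Let $n=2$, $L=I$ and $f=g+h$, where

$$g(x)=-|x|^2x,\qquad h(x)=(1+|x|^2)^{-1/4}(-x_2,x_1)^T.$$

Suppose that each $\rho_k$ lies between two positive constants, as for a bounded sensor with Gaussian noise. The drift $f$ is not globally Lipschitz. It is not a gradient either, since its circulation around the unit circle is non-zero. As $x^Tf=x^Tg\le0$, condition (S) holds with $H=C(1+|x|)^3$.

To check (9), put $\Psi(x)=-p^2(1+|x|^2)^{-1/2}$. Since $h^T\nabla\Psi=0$, the drift of $Z^pe^{\Psi(S)}$ divided by the process itself is

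$$\tfrac12\Delta\Psi+\tfrac12|\nabla\Psi|^2-\frac{p^2|x|^4}{(1+|x|^2)^{3/2}}+\frac{p(p-1)|x|^2}{2(1+|x|^2)^{1/2}}.$$

This is bounded above by a constant $C_p$. So $e^{-C_pt}Z^pe^{\Psi(S)}$ is a supermartingale, and $\sup_x\mathrm E_x[Z(T)^p]\le e^{p^2+C_pT}$. Theorem 4 applies for every $p\ge2$, for instance with multinomial resampling. Corollary 9 also applies if $\eta_0$ has all moments.

Now discretize (2) and (3) by the Euler method with $m\ge3$ steps of length $\gamma=T/m$, and call the resulting ratio $Z^{\rm Eu}$. Shifting the Gaussian increments gives, for $p>1$,

$$\mathrm E_x[(Z^{\rm Eu})^p]=\mathrm E'_x\exp\Big(\frac{p(p-1)\gamma}2\sum_{j=0}^{m-1}|h(S_j)|^2\Big),$$

where under $\mathrm E'_x$ the Euler chain $S_j$ has the drift $g+ph$. We have $|h(x)|^2\ge|x|-1$. Because $h(x)\perp x$, we also have $|\mathrm E'[S_2\mid S_1]|\ge\gamma|S_1|^3-|S_1|$. Since $S_1$ is a non-degenerate Gaussian vector, Jensen's inequality shows that the expectation is infinite.

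Thus the Euler weights have no finite moment of order above one, for any starting point and any $m\ge3$. The mechanism is that of the moment explosion in [17]. In particular, (21) fails for the Euler method with any finite factor.

## 7. EXAMPLE: BENEŠ AND RELAY MODELS

The Beneš model in [1] has $f(x)=\tanh x$, $L=1$ and a constant importance drift. It satisfies (B), so for a bounded measurement density Theorem 4 holds for every $p\ge2$, with no moment condition to check.

The same is true for a discontinuous relay drift $f(x)=\Theta_1\operatorname{sign}(\Theta_2x)$ in $\mathbb R^n$, where $\Theta_1,\Theta_2$ are arbitrary matrices and the sign acts componentwise. For general bounded measurable drifts, the total variation order proved for the Euler method in [18] is $1/2$. Balancing that bias against the Monte Carlo error leads to a cost of order $\varepsilon^{-4}$. Corollary 9 gives $\varepsilon^{-2}$ when $\eta_0$ has all moments.

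## 8. CONCLUSION AND DISCUSSION

Under (S) or (B), the $L_p$ bound of [1] holds for a Girsanov filter that takes finitely many time steps and has no discretization bias. Under (S), the constant in the moment condition changes only by the factor $e^{C_p\delta^2T}$. Inequality (21) holds for each starting point, each order $p\ge1$ and each $\psi\ge0$, so it also transfers moment conditions other than (9).

The results concern the two discretizations constructed here and the states at the measurement times, over a fixed number of measurements. They do not cover state-dependent or degenerate noise, or drifts that are both unbounded and non-smooth. We have not optimized the constants, and those of the rejection sampler in Lemma 5 grow quickly with the dimension.
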